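# LIMIT LAWS FOR MINIMUM DISTANCE ESTIMATES OF A GENERAL REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

> Let $\{F(\theta;dt)\}$ be a one parameter family of probabilities on the line, and let $n$ independent observations have parameters obtained by averaging an unknown function $g_0$ over $k$ equal blocks. Here $k\to\infty$, $k$ divides $n$, and $g_0$ stays in a compact part of the parameter interval. Millar (1982) proved that a minimum distance estimate is asymptotically normal when the dimension of the search grows slowly. We find the asymptotic behaviour of the estimate that searches over all $k$ block values, at every rate of growth of $k$. We assume that $g_0$ has a square integrable derivative and that the family satisfies regularity and curvature hypotheses. The estimate is then asymptotically normal if and only if $k=o(n^{1/4})$. At order $n^{1/4}$ it is not tight, and beyond that order it has non-Gaussian limits, which are identified. For regular, infinitely differentiable families, a corrected estimate keeps Millar's normal limit for all $k\le n$, provided $g_0$ has $L^2$ smoothness of a given order $\beta>1/4$. Under a nondegeneracy condition, no estimate does so when $k=n$ and $\beta=1/4$.

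*AMS subject classifications.* 62G08, 62G20, 62G35.

*Key words and phrases.* Nonparametric regression, minimum distance, sieve, asymptotic normality, tangent cone, robustness, Hilbert space.

## 1. Introduction.

Let $\Theta$ be an open interval, and for $\theta\in\Theta$ let $F(\theta;t)$ be a distribution function on the line. Given $g_0:[0,1]\to\Theta$, let $g_n$ be the step function obtained by averaging $g_0$ over $k=k_n$ equal blocks. One observes independent variables $X_{n1},\dots,X_{nn}$, the $i$th having parameter $g_n(i/n)$. Millar (1982) proposed to estimate $g_n$ by making
$$Fg(s,t)=\int_0^sF(g(u);t)\,du$$
as close as possible, in an $L^2$ norm, to the sequential empirical distribution function. His main result, Proposition (6.9) of that paper, says that the normalized error $Z_n=n^{1/2}(F\hat g_n-Fg_n)$ converges to $\pi W$, the projection of a Gaussian process $W$ on the tangent space of the model. He also showed that this limit is the optimal one in a robust minimax problem.

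That result depends on hypotheses, numbered (6.4)–(6.8) there, which keep the search small. In the infinite dimensional examples, either $g_0$ has a bounded derivative and $k$ is at most of order $n^{1/6}$, or $g_0$ is a dyadic step function and the search is limited to about $n^{1/6}$ steps. The theorem does not describe the estimate when the search is larger, and it does not say whether $\pi W$ can then be attained in some other way.

This paper treats both questions when $g_0$ is subject to no linear constraints. Throughout, $k\to\infty$, $k$ divides $n$, and the range of $g_0$ lies in a compact subinterval of $\Theta$.

The main result, (3.2), concerns the estimate that searches over all $k$ block values. It assumes that $g_0'\in L^2$ and that the family satisfies (2.1)–(2.3) below. There is no growth condition, and five regimes appear.

| Number of blocks | Behaviour of $Z_n$ |
|---|---|
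| $k\ll n^{1/4}$ | converges to $\pi W$ |
| $k\sim\text{const.}\,n^{1/4}$ | not tight; its block averages converge to a nonlinear function of $W$ |
| $n^{1/4}\ll k\ll n^{1/2}$ | converges to the projection of $W$ on a convex cone |
| $k\sim\text{const.}\,n^{1/2}$ | converges to the projection of $W$ on an additive semigroup |
| $n^{1/2}\ll k\le n$ | converges to the projection of $W$ on a second convex cone |

In particular, $k=o(n^{1/4})$ is necessary and sufficient for asymptotic normality.

The second result, (4.3), recovers $\pi W$ by correcting the empirical distribution function before the distance is minimized. Suppose the family satisfies (2.1) and is infinitely differentiable. The corrected estimate then works in either of two situations:

* $k\le n^{1-\varepsilon}$, and $g_0$ lies in any prescribed $\sigma$-compact subset of $L^2$;
* $k$ is arbitrary, including $k=n$, and $g_0$ has $L^2$ smoothness of a prescribed order $\beta>1/4$.

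The second situation includes functions of bounded variation. Under a nondegeneracy condition, (4.5) shows that no estimate can reach $\beta=1/4$ when $k=n$.

*Shift models and exponential models.* When the weight in the norm has full support, (2.1)–(2.3) hold for shifts of any positive density with two integrable derivatives. They also hold for every natural exponential family with at least three support points.

The first line of the table is essentially Millar's. His applications bound a Taylor remainder by a power $3/2$, and with a quadratic bound his growth condition becomes $k=o(n^{1/4})$. An abstract version of his theory is in Millar (1984). To our knowledge the other four lines are new, as is the attainment of $\pi W$ in the generality just described.

Several ideas come from elsewhere. Projections on tangent cones as limit laws go back to Chernoff (1954); see Geyer (1994) and, for convex sets in Hilbert space, Fang and Santos (2019). The role of second derivatives at distance $n^{-1/4}$ is familiar for mixtures (Chen, 1995). The closest recent work we know is Le, Pham, Rinaldo and Ho (2026). They obtain a non-Gaussian limit for maximum likelihood in mixtures with a fixed bound on the number of components, using a tangent set built from local splittings and distant atoms. Both mechanisms have analogues here, but the growth of $k$ decides which can operate, and at what cost. Our test perturbations are the oscillating and needle variations of the calculus of variations (Young, 1969), and the convex duality is that of Moreau (1965).

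The first stage of the corrected estimate uses the known device of estimating a Taylor polynomial from a split sample (Nemirovski, 2000; Robins, Li, Tchetgen and van der Vaart, 2008). The relation between smoothness and block size in (4.4)(a) is the one obtained for finite dimensional targets by Bonhomme, Jochmans and Weidner (2026). Regularized one step estimates in Hilbert space are studied by Luedtke and Chung (2024). The exponent $1/4$ is classical for quadratic functionals (Bickel and Ritov, 1988), and the proof of (4.5) uses a prior on many scales, as in Ritov and Bickel (1990).

Section 2 fixes the model. Sections 3 and 4 state the results, and Section 5 gives examples. The proofs occupy Sections 6 and 7, and the hypotheses are checked in Section 8.

## 2. The model.

Fix a probability $m$ on the line. Let $H=L^2(m)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and put $\Phi(\theta)=F(\theta;\cdot)\in H$. Let $L=L^2[0,1]$, with norm $|\cdot|_L$. Let $L_m=L^2([0,1];H)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_m$. Thus $Fg(s)=\int_0^s\Phi(g(u))\,du$ defines an element of $L_m$. The hypotheses on the family are as follows.

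(2.1) The map $\Phi:\Theta\to H$ is twice continuously differentiable, and for some $e\in H$ the function $\mu(\theta)=(e,\Phi(\theta))$ has $\mu'>0$ on $\Theta$.

(2.2) For each $\theta_0$ there is $q\in H$ with $(q,\Phi(\theta)-\Phi(\theta_0))\le-\{\mu(\theta)-\mu(\theta_0)\}^2$ for all $\theta\in\Theta$.

(2.3) The measures $F(\theta;dt)$ are mutually absolutely continuous.

Hypothesis (2.1) is always in force. The other two are needed only for Section 3. Write $I=\mu(\Theta)$, a bounded open interval, and $\Psi=\Phi\circ\mu^{-1}$. Then $(e,\Psi(y))=y$ for $y\in I$.

Let $T_k$ average a function over each of the blocks $((j-1)/k,j/k]$. Let $D_k$ be the set of all $\Theta$-valued functions constant on these blocks. We let $n\to\infty$ through any sequence along which $k=k_n$ divides $n$ and $k\to\infty$. The function $g_0$ is measurable, with range in a compact subinterval of $\Theta$. Put
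$$g_n=T_kg_0,\qquad \gamma=\mu(g_0),\qquad\gamma_n=\mu(g_n).$$
Under the model, the $X_{ni}$ are independent with distribution functions $\Phi(g_n(i/n))$. Define
$$\hat F_n(s)=n^{-1}\sum_{i\le ns}1_{[X_{ni},\infty)},\qquad W_n=n^{1/2}(\hat F_n-Fg_n),\qquad M_n=\{n^{1/2}(Fg-Fg_n):g\in D_k\}.$$

The minimum distance estimate $\hat g_n$ is any $D_k$-valued Borel function of $\hat F_n$ that minimizes $|\hat F_n-Fg|_m$ over $D_k$ to within $1/n$. Hence
$$Z_n=n^{1/2}(F\hat g_n-Fg_n)$$
minimizes the distance to $W_n$ over $M_n$, to within $n^{-1/2}$.

For $z\in L_m$ put $\phi_z(u)=\int_u^1z(s)\,ds$. For $f\in L_m$ and $v\in H$,
$$\Big\langle z,\int_0^\cdot f\Big\rangle=\int_0^1(\phi_z,f)\,du,\qquad\langle z,1_{[u,1]}v\rangle=(\phi_z(u),v).\tag{2.4}$$
Define the Hilbert–Schmidt operator $A:L\to L_m$ by $A\eta=\int_0^\cdot\Psi'(\gamma)\eta\,du$. By (2.4), the orthogonal complement of its range is
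$$N=\{z:(\phi_z(u),\Phi'(g_0(u)))=0\ \text{a.e.}\}.$$
Let $\pi$ be the orthogonal projection on $N^\perp$. This is Millar's $\pi$ when the allowable regression functions span a dense subspace of $L$. Let $W$ be his centered Gaussian element of $L_m$, for which
$$E\langle z,W\rangle^2=\int_0^1\operatorname{Var}_{g_0(u)}\{(\phi_z(u),1_{[X,\infty)})\}\,du.\tag{2.5}$$

A *contaminated array* is one in which the $X_{ni}$ are independent with distribution functions $\Phi(g_n(i/n))+n^{-1/2}S_{ni}$, all the $S_{ni}$ lying in one compact subset of $H$. Part (a) of the next statement is a form of Millar's (5.3).

**(2.6) PROPOSITION.** (a) *For a contaminated array, $W_n$ is tight and $W_n-EW_n$ converges in law to $W$. Under the model, $EW_n\to0$.*

(b) *If $x\in N^\perp$, then $\operatorname{dist}(x,M_n)\to0$.*

PROOF. (a) The process $\hat F_n$ is the mean of $n$ independent elements $1_{[i/n,1]}1_{[X_{ni},\infty)}$ of a fixed compact subset of $L_m$. Hence the part of $W_n-EW_n$ orthogonal to the first $d$ vectors of an orthonormal basis tends to $0$ in mean square as $d\to\infty$, uniformly in $n$.

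The kernel $G(t)\wedge G(t')-G(t)G(t')\in L^2(m\times m)$ is a Lipschitz function of the distribution function $G\in H$, and $g_n\to g_0$ in $L$. So the variances of $\langle z,W_n\rangle$ converge to (2.5), and Lindeberg's theorem applies. Finally, $EW_n$ is within $n^{-1/2}$ of $n^{-1}\sum_i1_{[i/n,1]}S_{ni}$, which stays in a compact convex set.

(b) For bounded $\eta$, the points of $M_n$ given by $g=\mu^{-1}(\gamma_n+n^{-1/2}T_k\eta)$ converge to $A\eta$. Such limits are dense in $N^\perp$. ∎

## 3. Local structure and asymptotic distribution.

In this section we assume that

(3.1) $g_0$ is absolutely continuous and $g_0'\in L$.

The limits are described by the following sets. Put $K_0=N$, and for $0<a\le\infty$ put
$$K_a=\Big\{z\in N:\ (\phi_z(u),\Phi''(g_0(u)))\le\frac{\|\Phi'(g_0(u))\|^2}{12a}\ \text{ for all }u\Big\}.$$
For $u\in[0,1]$ and $\theta\in\Theta$ define the *jump*
$$J(u,\theta)=1_{[u,1]}\{\Phi(\theta)-\Phi(g_0(u))\}\in L_m.$$
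Let $\mathcal J$ be the closure of the set of finite sums of jumps, repetitions allowed, and let
$$K_*=\{z:\langle z,J(u,\theta)\rangle\le0\ \text{ for all }u,\theta\}.$$

These sets have a simple interpretation in terms of the functions $\theta\mapsto(\phi_z(u),\Phi(\theta))$. Membership in $N$ says that each is stationary at $g_0(u)$. Membership in $K_\infty$ adds the second order condition for a maximum. Membership in $K_*$ says that $g_0(u)$ is a global maximum. So $K_*\subset K_\infty\subset K_a\subset N$, and all four sets are closed and convex.

For a cone $K$ let $K^\circ=\{x:\langle z,x\rangle\le0\text{ for all }z\in K\}$. Write $P_K$ for the nearest point map of a closed convex set $K$. Convergence in $L_m$ refers to the norm topology unless it is called weak.

**(3.2) PROPOSITION.** *Assume* (2.1)–(2.3) *and* (3.1). *Under the model the following hold.*

(a) *If $k/n^{1/4}\to0$, then $Z_n=\pi W_n+o_p(1)$.*

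(b) *If $k^2/n^{1/2}\to a\in(0,\infty)$, then*
$$T_kZ_n=W_n-P_{K_a}W_n+o_p(1),$$
$$|Z_n-T_kZ_n|_m^2=2\langle P_{K_a}W_n,\,W_n-P_{K_a}W_n\rangle+o_p(1).$$

(c) *If $k/n^{1/4}\to\infty$ and $k/n^{1/2}\to0$, then $Z_n=P_{K_\infty^\circ}W_n+o_p(1)$.*

(d) *If $k/n^{1/2}\to b\in(0,\infty)$, then almost surely $W$ has a unique nearest point in $b^{-1}\mathcal J$, and $Z_n$ converges in law to that point.*

(e) *If $k/n^{1/2}\to\infty$, then $Z_n=P_{K_*^\circ}W_n+o_p(1)$.*

Every sequence $k_n$ has a subsequence falling under one of these cases. The maps $P_K$ are continuous, so (2.6) turns each expansion into a limit law.

**(3.3) COROLLARY.** *Under the same hypotheses, $Z_n$ converges in law to a Gaussian element of $L_m$ if and only if $k=o(n^{1/4})$.*

*In case* (b), *$Z_n$ is not tight. In cases* (c), (d), (e), *the limit laws are not Gaussian, and their supports are $K_\infty^\circ$, $b^{-1}\mathcal J$, $K_*^\circ$ respectively. These three sets are distinct if, for $\theta_0=g_0(0)$ and some $\theta$,*
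$$\Phi(\theta)-\Phi(\theta_0)\notin\operatorname{span}\{\Phi'(\theta_0),\Phi''(\theta_0)\}.\tag{3.4}$$

REMARKS. Here is an informal account of the two thresholds. Alternating the block values by $\pm n^{-1/4}$ moves $Fg$ by order $n^{-1/2}$ in the direction of $\Phi''$. It also leaves a sawtooth of height $n^{-1/4}/k$, which is affordable once $k$ reaches $n^{1/4}$. Giving a single block a distant value moves $Fg$ by order $1/k$, which is affordable once $k$ reaches $n^{1/2}$.

The three supports are invariant under translation by $N^\perp$; for $\mathcal J$ see (6.8). So in (c)–(e) the limit $Z$ has $\pi Z=\pi W$. Hence $|Z|_m\ge|\pi W|_m$, with strict inequality on an event of positive probability.

## 4. A corrected estimator; robustness.

We now drop (2.2), (2.3) and (3.1). Suppose instead that $\Phi$ has $p\ge2$ continuous derivatives.

Identify the index $i$ with the interval $((i-1)/n,i/n]$. Cut the indices into consecutive *groups*, each with between $r$ and $2r$ members, where $r=r_n$. Let $T'$ average over the groups. Choose also numbers $\alpha_n$. The requirements are
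$$r/n^{1/p}\to\infty,\qquad r\le n^{3/4},\qquad|g_n-T'g_n|_L=o(n^{-1/4}),\tag{4.1}$$
$$1/\log n\le\alpha_n\to0,\qquad|g_n-g_0|_L=o(\alpha_n).\tag{4.2}$$

Put $Y_i=(e,1_{[X_{ni},\infty)})$. These variables are bounded, and under the model $EY_i=\gamma_n(i/n)$. Split each group into two consecutive *halves* whose sizes differ by at most one. For a half $B$, let $c_B$ be the mean of the $Y_i$ over the other half of its group. If $c_B\notin I$, replace it by a fixed point of $I$.

Let $\sigma_l(d_i:i\in B)$ be the average of $\prod_{i\in S}d_i$ over the $l$-element subsets $S$ of $B$, with $\sigma_0=1$. Set
$$U_B=\sum_{l=0}^{p-1}\frac{\Psi^{(l)}(c_B)}{l!}\,\sigma_l(Y_i-c_B:i\in B).$$
Regard $U$ and $c$ as step functions on $[0,1]$, and define
$$\tilde F_n=\int_0^\cdot U\,du,\qquad\hat A\eta=\int_0^\cdot\Psi'(c)\eta\,du,$$
$$\hat\pi=\hat A\hat A^*(\hat A\hat A^*+\alpha_n)^{-1},\qquad F_n^*=\tilde F_n+\hat\pi(\hat F_n-\tilde F_n).$$
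The corrected estimate $g_n^*$ is a measurable choice minimizing $|F_n^*-Fg|_m$ over $D_k$ to within $1/n$.

**(4.3) PROPOSITION.** *Assume* (2.1), (4.1), (4.2), *and that $\Phi$ has $p\ge2$ continuous derivatives. For every contaminated array,*
$$n^{1/2}(Fg_n^*-Fg_n)=\pi W_n+o_p(1).$$
*In particular, under the model the left side converges in law to $\pi W$.*

For $0<\beta\le1$, let $\Lambda_\beta$ consist of the $g\in L$ with
$$\int_0^{1-t}\{g(u+t)-g(u)\}^2du=O(t^{2\beta})\qquad\text{as }t\downarrow0.$$
Functions of bounded variation belong to $\Lambda_{1/2}$.

**(4.4) COROLLARY.** *Assume* (2.1) *and that $\Phi$ has $p\ge2$ continuous derivatives. Suppose that either*

(a) *$k=o(n^{1-1/p})$ and $\Gamma$ is a $\sigma$-compact subset of $L$, or*

(b) *the growth of $k$ is unrestricted and $\Gamma=\Lambda_\beta$, where $\beta>p/(4p-4)$.*

*Then the groups and $\alpha_n$ can be chosen, independently of $g_0$, so that the conclusion of* (4.3) *holds for every $g_0\in\Gamma$ with range in a compact subinterval of $\Theta$.*

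For infinitely differentiable $\Phi$, part (b) covers each $\beta>1/4$. The endpoint cannot be included.

**(4.5) PROPOSITION.** *Assume* (2.1), *let $k=n$, and let $F(\theta;dt)$ be continuous in $\theta$ for total variation. Suppose that $F(\theta_2;dt)$ has finite chi-square divergence from $F(\theta_1;dt)$, and that*
$$\Phi(\theta_2)-\Phi(\theta_1)\notin\operatorname{span}\{\Phi'(\theta_1),\Phi'(\theta_2)\}.\tag{4.6}$$
*Then there are no $L_m$-valued estimates $\hat T_n$ such that $n^{1/2}(\hat T_n-Fg_n)$ converges in law to $\pi W$ for every $g_0\in\Lambda_{1/4}$ with values in $\{\theta_1,\theta_2\}$.*

REMARK. The expansion in (4.3) is the one on which Millar's robustness argument rests. Let $\ell$ be bounded and continuous. Since (2.6) and (4.3) hold along every contaminated array,
$$E\,\ell\big(|n^{1/2}(Fg_n^*-Fg_n)-\pi EW_n|_m\big)\to E\,\ell(|\pi W|_m)$$
uniformly over $S_{ni}$ in a given compact set. The right side is the minimax value in his (9.6). His neighborhoods are norm balls, and so are larger than ours. We do not claim a new minimax theorem.

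## 5. Examples.

Let $m$ give positive mass to every open interval. The assertions below are verified in Section 8.

**5.A Shift model.** Let $F(\theta;t)=F(t-\theta)$ and $\Theta=R^1$. Suppose $F$ has a density $f>0$ whose distributional derivatives up to order $p\ge2$ are integrable functions. Then $\Phi$ has $p$ continuous derivatives, (2.1)–(2.3) hold, and (3.4), (4.6) hold for all pairs of distinct parameters. For the normal, logistic and Cauchy densities, $p$ is arbitrary and the chi-square divergences are finite, so all the results apply.

**5.B Exponential model.** Let $F(\theta;dt)$ be proportional to $e^{\theta t}\lambda(dt)$, where $\Theta$ is an open interval inside the natural parameter set. If $\lambda$ has at least three support points, then $\Phi$ is infinitely differentiable and (2.1)–(2.3) hold. With at least four support points, (3.4) and (4.6) hold for all pairs of distinct parameters, and (4.5) applies with $\theta_2$ close to $\theta_1$. This includes the Poisson and exponential distributions.

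## 6. Proofs of (3.2) and (3.3).

Letters $C$ denote constants. Every statement about sequences applies also to subsequences. By (3.1),
$$\sup|g_n-g_0|\to0,\qquad|g_n-g_0|_L\le|g_0'|_L/k.\tag{6.1}$$

**6A. Second order bounds.** For $y,y'\in I$ put
$$Q(y,y')=\frac{\Psi(y')-\Psi(y)-\Psi'(y)(y'-y)}{(y'-y)^2},\qquad Q(y,y)=\tfrac12\Psi''(y).$$
Note that $(e,Q)=0$ and $(e,\Psi')=1$.

Let $y$ range over a compact subinterval of $I$, and $y'$ over all of $I$. Then $Q$ has relatively compact range, and it is continuous in $y$ uniformly in $y'$. For $y'$ in a slightly larger compact interval, this follows from the integral form of Taylor's remainder. For the other $y'$, the denominator is bounded below, and $\Psi(I)$ is relatively compact in $H$ by Helly's theorem.

**(6.2) LEMMA.** *There is $z_*\in K_*$ such that $\phi_*=\phi_{z_*}$ satisfies*
$$\|\phi_*(u)\|\le C(1-u),\qquad(\phi_*(u),Q(\gamma(u),y'))\le-(1-u)\quad\text{for all }u,y'.$$

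PROOF. Let $q_y$ be the vector of (2.2) at $\mu^{-1}(y)$. Then $(q_y,\Psi'(y))=0$, and so $(q_y,Q(y,\cdot))\le-1$. Hence $(2q_y,Q(y_1,\cdot))\le-1$ for $y_1$ near $y$. A partition of unity on $[0,1]$ now gives a smooth $q(u)$ with $(q(u),Q(\gamma(u),\cdot))\le-1$. Put
$$\phi_*(u)=(1-u)\{q(u)-(q(u),\Psi'(\gamma(u)))\,e\}.$$
This function is orthogonal to $\Psi'(\gamma(u))$ and satisfies both inequalities. By (3.1) it has a square integrable derivative. Take $z_*=-\phi_*'$. ∎

With a point $x_n=n^{1/2}(Fg-Fg_n)$ of $M_n$ we associate the step function $h=\mu(g)-\gamma_n$ and the measure $\nu_n(du)=n^{1/2}h^2\,du$. We also write $c_n=|x_n-T_kx_n|_m^2$. Since $x_n$ is affine on each block,
$$c_n=\frac n{12k^2}\int_0^1\|\Psi(\gamma_n+h)-\Psi(\gamma_n)\|^2du.\tag{6.3}$$

**(6.4) LEMMA.** *Let $x_n\in M_n$ be a bounded sequence. Then*

(a) $|h|_L=O(k/n^{1/2})$;

(b) $\int(1-u)\,\nu_n(du)=O(1)$;

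(c) *if $z\in N$ and $\phi_z$ vanishes near $1$, then*
$$\langle z,x_n\rangle=\int(\phi_z,Q(\gamma,\gamma_n+h))\,d\nu_n+o(1).$$

PROOF. Part (a) follows from (6.3), because $c_n\le|x_n|_m^2$ and $h=(e,\Psi(\gamma_n+h)-\Psi(\gamma_n))$.

Let $z$ be any element of $N$. By (2.4),
$$\langle z,x_n\rangle=n^{1/2}\int(\phi_z,\Phi'(g_n))\frac h{\mu'(g_n)}\,du+\int(\phi_z,Q(\gamma_n,\gamma_n+h))\,d\nu_n.\tag{6.5}$$
Since $(\phi_z,\Phi'(g_0))=0$ and $\phi_z$ is continuous, we have, uniformly in $u$,
$$(\phi_z,\Phi'(g_n))=(T_k\phi_z,\Phi''(g_n))(g_n-g_0)+o(1)|g_n-g_0|.$$
The first term on the right has mean zero on each block, while $h/\mu'(g_n)$ is constant there. By (6.1) and (a), the first term of (6.5) is therefore $n^{1/2}o(1/k)|h|_L=o(1)$.

Now take $z=z_*$. For large $n$ the second integrand in (6.5) is at most $-(1-u)/2$, which gives (b). Thus $\nu_n[0,\tau]$ is bounded for each $\tau<1$. Part (c) follows from (6.5) and the uniform continuity of $Q$. ∎

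**6B. Cases (a), (b), (c), (e).** In the first three cases let $K=K_a$, where $a=\lim k^2/n^{1/2}\in[0,\infty]$. In case (e) let $K=K_*$.

**(6.6) LEMMA.** *If $x_n\in M_n$ converges weakly to $x$ and $c_n\to c$, then $2\langle z,x\rangle\le c$ for every $z\in K$.*

PROOF. Let $\chi$ equal $1$ on $[0,1-2\varepsilon]$, equal $0$ on $[1-\varepsilon,1]$, and be linear in between. Replacing $\phi_z$ by $\chi\phi_z$ preserves membership in $K$. Moreover $(\chi\phi_z)'\to\phi_z'$ in $L_m$ as $\varepsilon\to0$, because
$$\int\|\chi'\phi_z\|^2\le2\int_{1-2\varepsilon}^1\|z\|^2.$$
So we may assume that $\phi_z$ vanishes on $[\tau,1]$ for some $\tau<1$, and use (6.4)(c).

In case (e) the integrand in (6.4)(c) is nonpositive. In case (a), $\nu_n[0,1]=O(k^2/n^{1/2})\to0$. In both cases $\langle z,x\rangle\le0$.

In cases (b) and (c), (6.4)(b) gives $\sup_{[0,\tau]}h^2=O(k/n^{1/2})\to0$, since $h$ is constant on blocks. For $z\in N$, the inequality defining $K_a$ is unchanged when $\Phi,g_0$ are replaced by $\Psi,\gamma$. Therefore
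$$2\langle z,x_n\rangle=\int_0^\tau(\phi_z,\Psi''(\gamma))\,d\nu_n+o(1)\le\frac1{12a}\int_0^\tau\|\Psi'(\gamma)\|^2d\nu_n+o(1)\le c_n+o(1).$$
The last step uses (6.3). ∎

Call $(x,c)$ *attainable* if there are $x_n\in M_n$ with $T_kx_n\to x$ and $c_n\to c$. By a diagonal argument, the attainable pairs form a closed set. If $x_n\to x$, then $(x,0)$ is attainable.

**(6.7) LEMMA.** *There is a closed convex cone $\mathcal C\subset L_m\times[0,\infty)$ of attainable pairs with the following property: if $2\langle z,x\rangle\le c$ for all $(x,c)\in\mathcal C$, then $z\in K$.*

PROOF. In case (a), take $\mathcal C=N^\perp\times\{0\}$ and use (2.6)(b).

In case (e), take the closure of the set of pairs $(x,0)$, where $x=\sum_l\lambda_lJ(u_l,\theta_l)$ is a finite sum with $\lambda_l\ge0$. To attain such a pair, change $g_n$ to $\theta_l$ on $\lfloor\lambda_lk/n^{1/2}\rfloor$ blocks within $O(n^{-1/2})$ of $u_l$, using different blocks for different $l$. Then $x_n(s)\to x(s)$ boundedly, except at the points $u_l$.

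In cases (b) and (c), take the closure of the convex cone of pairs
$$x=\int_0^\cdot\{\Psi'(\gamma)\eta+\tfrac12\Psi''(\gamma)v\}\,du,\qquad c=\frac1{12a}\int_0^1\|\Psi'(\gamma)\|^2v\,du,$$
with $\eta,v\in L^1[0,1]$ and $v\ge0$. The stated property follows from (2.4). By density, it suffices to attain these pairs when $\eta$ is continuous and $v=\rho^2$, with $\rho$ continuously differentiable and $\rho(0)=0$.

Let $\xi=(-1)^j\rho(j/k)$ on the $j$th block, and choose $h=n^{-1/2}T_k\eta+n^{-1/4}\xi$. By (6.3), $c_n\to c$. By Taylor's formula, uniformly in $s$,
$$x_n(s)=x(s)+n^{1/4}\int_0^s\Psi'(\gamma_n)\xi\,du+o(1).$$
Since $n^{1/4}/k$ is bounded, it remains to show that the block averages of the last integral are uniformly $o(1/k)$.

Extend $g_0$ to the left of $0$ by the constant $g_0(0)$, and put
$$f_k(u)=\rho(u)\,\Psi'\Big(\mu\Big(k\int_{u-1/k}^ug_0\Big)\Big).$$
By (3.1), $f_k'$ converges in $L_m$ to $(\rho\Psi'(\gamma))'$. The average over the $j$th block of $s\mapsto\int_0^s\Psi'(\gamma_n)\xi\,du$ is its value at the midpoint, namely
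$$\frac1{2k}\sum_{i\le j}(-1)^i\Big\{f_k\Big(\frac ik\Big)-f_k\Big(\frac{i-1}k\Big)\Big\}=\frac1{2k}\int_0^{j/k}(-1)^{\lceil ku\rceil}f_k'(u)\,du.$$
The integral on the right tends to $0$ uniformly in $j$, as one sees by approximating $(\rho\Psi'(\gamma))'$ by a continuous function. ∎

Now let $w_n\to w$ in $L_m$, and let $x_n\in M_n$ minimize the distance to $w_n$ to within $n^{-1/2}$. Since $0\in M_n$, the sequence $x_n$ is bounded. Put $z^0=P_Kw$ and $x^0=w-z^0$.

The function $|w-x|_m^2+c$ is convex, continuous and coercive on $\mathcal C$. So it has a minimum there, say at $(x^1,c^1)$. Put $z^1=w-x^1$.

Adding small multiples of elements of $\mathcal C$ to $(x^1,c^1)$ shows that $2\langle z^1,x\rangle\le c$ on $\mathcal C$. Hence $z^1\in K$. Rescaling $(x^1,c^1)$ shows that $c^1=2\langle z^1,x^1\rangle$. The minimum therefore equals $|w|_m^2-|w-z^1|_m^2$, which is at most $|w|_m^2-|x^0|_m^2$.

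Since $T_kw\to w$, every bounded sequence in $M_n$ satisfies
$$|w-x_n|_m^2=|w-T_kx_n|_m^2+c_n+o(1).$$
Comparing our near minimizers with a sequence that attains $(x^1,c^1)$, we obtain
$$\limsup|w-x_n|_m^2\le|w|_m^2-|x^0|_m^2.$$
On the other hand, substituting $w=x^0+z^0$ and expanding gives
$$|w-x_n|_m^2=|w|_m^2-|x^0|_m^2+|T_kx_n-x^0|_m^2+\{c_n-2\langle z^0,x_n\rangle\}+o(1).$$
By (6.6), applied to weakly convergent subsequences, the term in braces has nonnegative lower limit. It follows that
$$T_kx_n\to x^0,\qquad c_n\to2\langle z^0,x^0\rangle.$$
When $K$ is a cone, $x^0=P_{K^\circ}w$ and $\langle z^0,x^0\rangle=0$. In that case $x_n\to P_{K^\circ}w$.

These limits hold for every convergent sequence $w_n$ and every choice of near minimizers, and they depend continuously on $w$. So they hold uniformly for $w$ in compact sets. Since $W_n$ is tight, parts (a), (b), (c) and (e) of (3.2) follow. ∎

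**6C. Case (d).** The set $\mathcal J$ need not be convex, so a different argument is required.

**(6.8) LEMMA.** *The set $\mathcal J$ is closed under addition, contains $N^\perp$, and is weakly sequentially closed.*

PROOF. The first assertion is clear. For real $t$, the sum of $j$ copies of $J(u,g_0(u)+t/j)$ converges to $t1_{[u,1]}\Phi'(g_0(u))$ as $j\to\infty$. By (2.4), these vectors span a dense subspace of $N^\perp$. This proves the second assertion.

For a finite sum $x=\sum_lJ(u_l,\theta_l)$, put $h_l=\mu(\theta_l)-\gamma(u_l)$. Write $x=x^{(1)}+x^{(2)}$, where
$$x^{(1)}(s)=\sum_{u_l\le s}h_l\Psi'(\gamma(u_l)),\qquad x^{(2)}(s)=\sum_{u_l\le s}h_l^2\,Q(\gamma(u_l),\mu(\theta_l)).$$
Then $x^{(1)}\in N^\perp$. Since $\sum_{u_l\le s}h_l=(e,x(s))$, summation by parts gives
$$x^{(1)}(s)=(e,x(s))\,\Psi'(\gamma(s))-\int_0^s(e,x(u))\,(\Psi'\circ\gamma)'(u)\,du.$$
So $|x^{(1)}|_m\le C|x|_m$. Also, by (6.2),
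$$\sum_l(1-u_l)h_l^2\le-\langle z_*,x\rangle\le C|x|_m.\tag{6.9}$$

It suffices to consider finite sums $x_i$ converging weakly to some $x$. Along a subsequence, $x_i^{(1)}$ converges weakly to a point of $N^\perp$, and $x_i^{(2)}$ converges weakly to some $f$. We must show that $f\in\mathcal J$.

Fix $\tau<1$. By (6.9), the functions $x_i^{(2)}$ have uniformly bounded variation on $[0,\tau]$. Their values there lie in one compact set, a multiple of the closed convex hull of $0$ and the range of $Q$. Helly's selection principle says that such a sequence has a pointwise convergent subsequence (Belov and Chistyakov, 2000). By a diagonal argument we may assume that $x_i^{(2)}$ converges at every point of $[0,1)$, necessarily to a version of $f$.

Each stopped function $x_i^{(2)}(\cdot\wedge\tau)$ is a sum of jumps plus an element of $N^\perp$, and so lies in $\mathcal J$. By bounded convergence, $f(\cdot\wedge\tau)\in\mathcal J$. Since $f\in L_m$, there is a sequence $\tau\uparrow1$ along which $(1-\tau)\|f(\tau)\|^2\to0$. Along it, $f(\cdot\wedge\tau)\to f$. ∎

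Let $L_0$ be the support of the law of $W$. It is the orthogonal complement of the set of $z$ for which (2.5) vanishes. For such a $z$, (2.3) shows that $(\phi_z(u),\Phi(\theta))$ is constant in $\theta$ for almost every $u$, and hence for every $u$. Thus $L_0$ contains all jumps. It therefore contains the closed convex cone they generate, which is $K_*^\circ$. In particular it contains $\mathcal J$, $K_\infty^\circ$ and $N^\perp$.

By (6.8), every $w$ has a nearest point in $M=b^{-1}\mathcal J$. If $x$ is such a point, then $2x$ is a subgradient at $w$ of the continuous convex function
$$\varphi(w)=\sup_{x\in M}\{2\langle w,x\rangle-|x|_m^2\}=|w|_m^2-\operatorname{dist}(w,M)^2.$$
Take an orthonormal basis of $L_0$ in which $W$ has independent nondegenerate normal coordinates. A convex function on the line is differentiable almost everywhere. By Fubini's theorem, $\varphi$ almost surely has partial derivatives at $W$ along all these basis vectors. They determine every coordinate of a nearest point, which is therefore unique.

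Let $w$ have a unique nearest point $x^0$ in $M$, and let $w_n\to w$. Let $x_n\in M_n$ be near minimizers as before. Every finite sum $b^{-1}\sum_lJ(u_l,\theta_l)$ is a limit of points of $M_n$: for each $l$, change $g_n$ to $\theta_l$ on one block near $u_l$, using distinct blocks. Hence
$$\limsup|w-x_n|_m\le|w-x^0|_m.$$

Next, let $\theta_j$ be the value on the $j$th block of the function $g$ that defines $x_n$. Choose $u_j$ in that block with $g_0(u_j)=g_n(u_j)$. Comparing the two functions block by block gives
$$\Big|x_n-\frac{n^{1/2}}k\sum_jJ(u_j,\theta_j)\Big|_m\le C|h|_L.$$
The right side tends to $0$, because $h$ is bounded and $\int(1-u)h^2du\to0$ by (6.4)(b). Since $n^{1/2}/k\to b^{-1}$ and $x_n$ is bounded, $\operatorname{dist}(x_n,M)\to0$.

By (6.8), every weak subsequential limit of $x_n$ lies in $M$, and so must equal $x^0$. Then $|w-x_n|_m\to|w-x^0|_m$, and therefore $x_n\to x^0$ in norm. The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) now gives (d). ∎

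**6D. Proof of (3.3).** Let $x_0\in L_m$ be the constant function $\Phi''(g_0(0))$. Then $x_0\in K_\infty^\circ$ by (2.4), and $\langle z_*,x_0\rangle<0$ by (6.2).

In case (b), $x_0-\pi x_0$ is a nonzero element of $L_0$. So $\langle W-\pi W,x_0\rangle$ is a nondegenerate normal variable. Since $\langle\cdot,x_0\rangle$ is bounded above on $K_a$, the vector
$$V=W-\pi W-P_{K_a}W\in N$$
is nonzero with positive probability. Also $K_a$ contains a ball in $N$, of some radius $\delta>0$, about the origin, because $\sup_u\|\phi_z(u)\|\le|z|_m$. The variational inequality for $P_{K_a}$ then yields
$$\langle P_{K_a}W,\,W-P_{K_a}W\rangle\ge\delta|V|_m.$$
So $|Z_n-T_kZ_n|_m$ does not tend to $0$ in probability. Since $T_k$ converges to the identity uniformly on compact sets, $Z_n$ is not tight.

In cases (c)–(e), let $M\subset L_0$ be the relevant set and $Z$ the point of $M$ nearest to $W$. For $x\in M$ we have $|Z-x|_m\le2|W-x|_m$. Hence the law of $Z$ has support exactly $M$. The functional $\langle z_*,\cdot\rangle$ is nonpositive on $M$ and vanishes at $0\in M$. It is negative at $x_0$, and at positive multiples of $J(0,\theta)$ for $\theta\ne g_0(0)$. Thus $M$ is not an affine subspace, and $Z$ is not Gaussian. Passing to subsequences proves the first assertion of (3.3).

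Finally, assume (3.4). Add to $q_{\gamma(0)}$ a vector orthogonal to $\Phi'(\theta_0)$ and $\Phi''(\theta_0)$, chosen so that the sum $v$ has $(v,\Phi(\theta)-\Phi(\theta_0))>0$. For some $\delta\in(0,1)$, we have $(v,Q(\gamma(u),y))\le0$ whenever $u\le\delta$ and $|y-\gamma(u)|\le\delta$. Define $z$ by
$$\phi_z(u)=(\delta-u)^+\{v-(v,\Psi'(\gamma(u)))\,e\}.$$
Then $z\in K_\infty$ and $\langle z,J(0,\theta)\rangle>0$. So $b^{-1}J(0,\theta)$ belongs to the last two supports but not to the first.

By (6.9), $\langle z,\cdot\rangle\le0$ on a neighborhood of $0$ in $\mathcal J$. So small positive multiples of $J(0,\theta)$ belong to $K_*^\circ$ but not to $b^{-1}\mathcal J$. ∎

## 7. Proofs of (4.3)–(4.5).

PROOF OF (4.3). The main step is to show that $V_n=n^{1/2}(\tilde F_n-Fg_n)$ is tight and satisfies $V_n=\pi V_n+o_p(1)$.

Put $y_i=EY_i=\gamma_n(i/n)+O(n^{-1/2})$ and $\varepsilon_i=Y_i-y_i$. Bars denote means over halves, and sequences are regarded as step functions on $[0,1]$. For a group $G$, let $\delta_G^2$ be the mean squared deviation of the $y_i$, $i\in G$, from their average. By (4.1),
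$$\Delta^2:=\sum_G\frac{|G|}n\delta_G^2\le|y-\mu(T'g_n)|_L^2=o(n^{-1/2}).$$

By Hoeffding's inequality, with probability tending to one all the $c_B$ lie in a fixed compact subinterval of $I$, and none is replaced. We may therefore omit the replacement rule, and alter $\Psi$ away from that subinterval so that it has $p$ continuous derivatives and compact support on the line.

Let $B$ be a half of $G$. Then $c_B$ is independent of the observations in $B$, and
$$E|c_B-\bar y_B|^j\le C(r^{-j/2}+\delta_G^2),\qquad j=2,p.\tag{7.1}$$
Put $d_i=y_i-c_B$. Given $c_B$, the mean of $\sigma_l(Y_i-c_B)$ is
$$\sigma_l(d_i)=\sum_{j=0}^l\binom lj(\bar y_B-c_B)^{l-j}\sigma_j(y_i-\bar y_B)=(\bar y_B-c_B)^l+O(\delta_G^2).$$
Indeed, the term $j=1$ vanishes, and Maclaurin's inequality gives $|\sigma_j(y_i-\bar y_B)|\le C\delta_G^j$.

Also, $\Psi(\bar y_B)$ differs from $|B|^{-1}\sum_{i\in B}\Psi(y_i)$ by $O(\delta_G^2)$. Taylor's formula and (7.1) therefore give
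$$E(U_B\mid c_B)=|B|^{-1}\sum_{i\in B}\Psi(y_i)+\omega_B,\qquad E\|\omega_B\|\le C(r^{-p/2}+\delta_G^2).\tag{7.2}$$

For the fluctuation, let $v^2$ be the mean of the $d_i^2$ over $B$. Then $v$ is bounded and $Ev^2\le C(r^{-1}+\delta_G^2)$. Expand $\sigma_l(d_i+\varepsilon_i)$ in products of distinct $\varepsilon_i$. Given $c_B$ these products are orthogonal, and a product of $j$ factors has coefficient at most $Cr^{-j}v^{l-j}$ in absolute value. For $l\ge2$, the conditional variance is therefore at most
$$C\sum_{j=1}^lr^{-j}v^{2(l-j)}\le C(v^2/r+r^{-2}).$$
The term $l=1$ contributes $\Psi'(c_B)\bar\varepsilon_B$. Using (7.1) once more,
$$U_B-E(U_B\mid c_B)=\Psi'(\bar y_B)\bar\varepsilon_B+\zeta_B,\qquad E\zeta_B=0,\quad E\|\zeta_B\|^2\le Cr^{-1}(r^{-1}+\delta_G^2).\tag{7.3}$$

Integrate (7.2) and (7.3) from $0$ to $s$ and multiply by $n^{1/2}$. Three errors arise in $L_m$.

1. The $\omega_B$ contribute expected norm at most $Cn^{1/2}(r^{-p/2}+\Delta^2)$.
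2. The $\zeta_B$ from different groups are independent, so they contribute expected squared norm at most $C(r^{-1}+\Delta^2)$.
3. Replacing the mean of $\Psi(y_i)$ over each half by $\Psi(y)$ itself causes an error that vanishes at the endpoints of the halves. Its norm is at most $Cn^{1/2}(r/n)\Delta$.

All three bounds tend to $0$ by (4.1). Hence
$$V_n=n^{1/2}\int_0^\cdot\{\Psi'(\bar y)\bar\varepsilon+\Psi'(\gamma_n)(y-\gamma_n)\}\,du+o_p(1).$$

For nonrandom $f$, real or $H$-valued, independence and the Schwarz inequality give
$$E\Big\|n^{1/2}\int f\bar\varepsilon\,du\Big\|^2\le C\int\|f\|^2du.$$
Moreover $n^{1/2}(y-\gamma_n)$ is bounded, and both $\bar y$ and $\gamma_n$ converge to $\gamma$ in $L$. Therefore
$$V_n=A\eta_n+o_p(1),\qquad\eta_n=n^{1/2}(\bar\varepsilon+y-\gamma_n),$$
and $E\langle z,A\eta_n\rangle^2\le C|A^*z|_L^2$. Since $A$ is Hilbert–Schmidt, $A\eta_n$ is tight. It lies in $N^\perp$, so the main step is complete.

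Next, in operator norm,
$$\|\hat A-A\|\le C|c-\gamma|_L=O_p(r^{-1/2}+n^{-1/4}+|g_n-g_0|_L)=o_p(\alpha_n).$$
Put $\pi_\alpha=AA^*(AA^*+\alpha)^{-1}$. The resolvent identity gives
$$\|\hat\pi-\pi_{\alpha_n}\|\le\alpha_n^{-1}\|\hat A\hat A^*-AA^*\|=o_p(1).$$
By the spectral theorem, $\pi_{\alpha_n}\to\pi$ pointwise, and hence uniformly on compact sets. As $W_n-V_n$ is tight,
$$n^{1/2}(F_n^*-Fg_n)=V_n+\hat\pi(W_n-V_n)=\pi W_n+o_p(1).$$

Finally, the functions $\operatorname{dist}(\cdot,M_n)$ have Lipschitz constant one. By (2.6)(b), they tend to $0$ uniformly on compact subsets of $N^\perp$. So $\operatorname{dist}(\pi W_n,M_n)=o_p(1)$, and consequently $n^{1/2}|Fg_n^*-F_n^*|_m=o_p(1)$. ∎

PROOF OF (4.4). (a) Take $r=\min(n/k,\lfloor n^{3/4}\rfloor)$ and form the groups by subdividing the blocks. Then $T'g_n=g_n$, and (4.1) holds. Write $\Gamma=\bigcup_j\Gamma_j$ with $\Gamma_j$ compact, and put
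$$t_{nj}=\min\{1,\sup_{g\in\Gamma_j}|T_kg-g|_L\}.$$
For each $j$, $t_{nj}\to0$. Hence $\alpha_n=1/\log n+(\sum_j2^{-j}t_{nj})^{1/2}$ satisfies (4.2).

(b) If $\bar g$ is the mean of $g$ on an interval $G$ of length $\ell$, then
$$\int_G(g-\bar g)^2=\frac1{2\ell}\iint_{G\times G}\{g(u)-g(u')\}^2du\,du'.$$
Summing over $G$, we see that averaging $g_0\in\Lambda_\beta$ over intervals of lengths between $t$ and $2t$ changes it by $O(t^\beta)$ in $L$. Thus $\alpha_n=1/\log k$ satisfies (4.2).

Choose $\rho$ with $1/p<\rho<1-1/(4\beta)$, and take $r=\lfloor n^\rho\rfloor$. If $n/k\ge r$, subdivide the blocks as in (a). Otherwise $1/k<r/n$, and for any choice of groups
$$|g_n-T'g_n|_L\le|g_n-g_0|_L+|g_0-T'g_0|_L\le C(r/n)^\beta=o(n^{-1/4}).\qquad∎$$

PROOF OF (4.5). Suppose that $\hat T_n$ exists. By (4.6), choose $q$ orthogonal to $\Phi'(\theta_1)$ and $\Phi'(\theta_2)$, with $(q,\Phi(\theta_2)-\Phi(\theta_1))=1$. The constant function $z=q$ belongs to $N$ for each $g_0$ under consideration. For each of them, then,
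$$n^{1/2}\langle z,\hat T_n-FT_ng_0\rangle\to0\quad\text{in probability.}\tag{7.4}$$

Let $16=n_1<n_2<\cdots$ be powers of $4$, to be chosen below. Form a random set $R_l$ by including each interval $((i-1)/n_l,i/n_l]$ with probability $n_l^{-1/2}$. Let $\xi_l$ be $0$ or $1$ with equal probabilities. All these choices are independent. Let $R^l$ be the union of the $R_j$ with $j\le l$ and $\xi_j=1$. Let $g^l$ equal $\theta_2$ on $R^l$ and $\theta_1$ elsewhere, and define $g_0$ in the same way from $\bigcup_lR^l$.

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $R_l$ consists of at most $2n_l^{1/2}$ intervals for all large $l$. Hence, with a random constant $C$,
$$\int_0^{1-t}\{g_0(u+t)-g_0(u)\}^2du\le C\sum_ln_l^{1/2}\min(t,1/n_l)=O(t^{1/2}).$$
So $g_0\in\Lambda_{1/4}$ almost surely. By dominated convergence, (7.4) holds under the joint law of $g_0$ and the data.

Take $n=n_l$. We have $E\sup|T_ng_0-g^l|\le Cn_ln_{l+1}^{-1/2}$. Given $n_l$, choose $n_{l+1}$ so large that replacing $T_ng_0$ by $g^l$ has two small effects. It changes $n^{1/2}FT_ng_0$ by at most $1/l$ in expected norm, and it changes the joint law of the random choices and the data by at most $1/l$ in total variation. This is possible by the assumed continuity. We may thus generate the data from $g^l$, and put $g^l$ in place of $T_ng_0$ in (7.4).

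By (2.4) and Chebyshev's inequality,
$$n^{1/2}\langle z,\hat T_n-Fg^{l-1}\rangle=\xi_l\,n^{1/2}\int_{R_l\setminus R^{l-1}}(1-u)\,du+o_p(1)=\xi_l\kappa_l+o_p(1),$$
where $\kappa_l=\int_{[0,1]\setminus R^{l-1}}(1-u)\,du$. The expected length of $R^{l-1}$ is at most $1/4$. So with probability at least $1/2$ its length is at most $1/2$, and then $\kappa_l\ge1/8$. Consequently there is a rule, based on the data and $R^{l-1}$, whose probability of misidentifying $\xi_l$ on that event tends to $0$.

Now condition on $R^{l-1}$, and let $P_0,P_1$ be the laws of the data given $\xi_l=0,1$. Both are product measures. Their factors agree on $R^{l-1}$. Elsewhere the factors are, respectively,
$$F(\theta_1;dt)\qquad\text{and}\qquad(1-n^{-1/2})F(\theta_1;dt)+n^{-1/2}F(\theta_2;dt).$$
If $\chi^2$ is the divergence in the statement, then
$$\int(dP_1/dP_0)^2dP_0\le(1+\chi^2/n)^n\le\exp(\chi^2).$$
So $P_1(B)^2\le\exp(\chi^2)P_0(B)$ for every event $B$. The conditional error probability of every rule is therefore bounded below by a positive constant, which is a contradiction. ∎

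## 8. Discussion of hypotheses (2.1)–(2.3).

Let $m$ charge every open interval. In both models of Section 5, the map $\theta\mapsto F(\theta;dt)$ has the stated number of continuous derivatives in total variation, and hence so does $\Phi$ in $H$. Hypothesis (2.3) is evident.

For (2.1) take $e=-1$. In the shift model $\mu'(\theta)=\int f(t-\theta)\,m(dt)>0$. In the exponential model $\mu'(\theta)=\int\operatorname{Cov}_\theta(X,1_{\{X>t\}})\,m(dt)>0$.

The following criterion handles (2.2).

**(8.1) LEMMA.** *Assume* (2.1), *that $m$ charges every open interval, and that $F(\theta;dt)$ is twice continuously differentiable in total variation. Suppose there are $\delta>0$ and a continuous function $\psi$, with finite limits at $\pm\infty$, such that*
$$E_\theta\psi-E_{\theta_0}\psi\le-\delta\min\{1,(\theta-\theta_0)^2\}\quad\text{for all }\theta.$$
*Then* (2.2) *holds at $\theta_0$.*

PROOF. Put $y=\mu(\theta_0)$. Each $Q(y,y')$ is the distribution function of a signed measure of mass zero, whose total variation is bounded uniformly in $y'$. The function $E_\theta\psi$ is stationary at $\theta_0$, and $\{\mu(\theta)-y\}^2\le C\min\{1,(\theta-\theta_0)^2\}$. Hence $\int\psi\,dQ(y,y')\le-\delta'$ for some $\delta'>0$ and all $y'$.

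Take a fine partition $t_0<\dots<t_d$ of a long interval. Put
$$q=\{\psi(t_{j-1})-\psi(t_j)\}/m[t_{j-1},t_j)\quad\text{on }[t_{j-1},t_j),$$
and $q=0$ elsewhere. Then $\psi(t_d)+\int_{[t,\infty)}q\,dm$ is uniformly close to $\psi(t)$. By Fubini's theorem, a suitable partition gives $(q,Q(y,y'))\le-\delta'/2$ for all $y'$. A positive multiple of $q-(q,\Psi'(y))e$ now satisfies (2.2). ∎

**8A. Shift model.** Take $\psi=f(\cdot-\theta_0)$. Then
$$E_{\theta_0}\psi-E_\theta\psi=\tfrac12\int\{f(t-\theta)-f(t-\theta_0)\}^2dt.$$
This is continuous, and positive for $\theta\ne\theta_0$. It is asymptotic to $\frac12(\theta-\theta_0)^2\int f'^2$ near $\theta_0$, and it tends to $\int f^2$ at infinity. So (8.1) applies.

**8B. Exponential model.** Let $t_1<t_2<t_3$ be support points. For $j=1,2$, let $\psi_j$ be continuous and nondecreasing, rising from $0$ to $1$ strictly inside $(t_j,t_{j+1})$. Both functions are positively correlated with $X$. Choose $\alpha>0$ so that $\psi=\alpha\psi_1-\psi_2$ is uncorrelated with $X$ under $\theta_0$. For every constant $c$, the function $\psi-c$ changes sign at most twice and is not $\lambda$-a.e. zero.

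We use Descartes' rule for Laplace transforms (Karlin, 1968): if a nonzero signed measure changes sign at most $j$ times, its transform has at most $j$ zeros, counted with multiplicity, in an open interval of convergence. Thus $E_\theta\psi$ takes each value at most twice, counting multiplicity.

Its derivative vanishes at $\theta_0$. So $\theta_0$ is a nondegenerate extremum, and the value there is taken nowhere else. Values close to the extreme one are already taken twice near $\theta_0$. Hence $E_\theta\psi$ stays away from $E_{\theta_0}\psi$ outside each neighborhood of $\theta_0$. Lemma (8.1) applies to $\psi$ or to $-\psi$.

**8C. Conditions (3.4) and (4.6).** By right continuity and the full support of $m$, a linear relation in $H$ among these distribution functions is also a relation among the corresponding signed measures.

In the shift model, take Fourier transforms near the origin. Failure of either condition would make $\omega\mapsto\exp(id\omega)$ a rational function there, for some $d\ne0$. This is impossible.

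In the exponential model, failure would give
$$p_1(t)\exp(\theta t)=p_2(t)\exp(\theta't)$$
on the support of $\lambda$. Here $\theta\ne\theta'$, and $p_1,p_2$ are nonzero polynomials whose degrees sum to at most two. By Rolle's theorem this equation has at most three real roots, so it cannot hold at four support points.
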